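\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\hat{\mathcal Q}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\etf}{\epsilon_{\mathrm{tf}}}
\newcommand{\Sub}{\mathsf{Subopt}}
\newcommand{\Ltr}{\Lambda_{\mathrm{train}}}
\newcommand{\Lte}{\Lambda_{\mathrm{test}}}

\title{From Clipped Losses to Policy Guarantees:\\ A Short Proof and a Correction of the QTPT Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
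Lin et al.\ (2026) bound the suboptimality of Q-Target Pretrained Transformers (QTPT) in stochastic linear bandits and finite-horizon MDPs. We give a short, elementary proof of both bounds under the hypotheses that their argument uses. For MDPs, one telescoping sum and Markov's inequality for a clipped loss replace two Rademacher-complexity arguments. The statistical term also improves from $\sqrt L\,T^2n^{-1/4}$ to $\sqrt L\,Tn^{-1/2}$. One hypothesis of the original MDP argument is unstated: the Bellman error must be no larger under the learned policies than under the behavior policy. Without it the printed inequality is false, even for uniformly random data. From the stated assumptions alone, our proof gives the inequality with two corrections, and we show that neither can be dropped.
\end{abstract}

\section{Introduction}

In-context reinforcement learning (ICRL) asks a pretrained sequence model to act in a new task using only its interaction history. Pretraining by action prediction \citep{laskin,lee} ties the result to the quality of the action labels. To loosen this tie, \citet{qtpt} train a history-conditioned Q-function on Bellman targets. Their main theoretical result, Proposition~3.5, bounds the suboptimality of its greedy policy.

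Their proof treats a sample bias and a model bias separately. The first is handled by the performance difference lemma and the Rademacher bounds of \citet{duan}. The second takes another uniform convergence argument for MDPs, and the confidence ellipsoids of \citet{aps} for bandits.

We observe that their coverage assumption makes these tools unnecessary. A context contains the whole past, so a lower bound $1/L$ on positive occupancies is a lower bound on the probability of each possible \emph{trajectory}. If a Q-function has a large loss on even one such trajectory, a sample reveals this with probability at least $1/L$. Since no policy can lose more than $2T$, it does not matter how large that loss is. We may therefore clip it, and only the lower tail of a $[0,1]$-valued average remains to be controlled.

Our contributions are the following.

1. We give a self-contained proof of both bounds of \citet{qtpt}, under the hypotheses of their proof (Theorem~\ref{thm:main}). The sample bias needs no probability at all. The MDP model bias needs one short probabilistic lemma, which also lowers the horizon exponent from two to one.

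2. We show that the MDP inequality cannot be proved from the stated assumptions alone, because it is then false (Proposition~\ref{prop:false}). The same lemma gives a corrected inequality under those assumptions.

\subsection{Related Work}

\textbf{Q-Learning}.
Our telescoping step is Theorem~2 of \citet{xj}, in finite-horizon form. Its sup-norm version is due to \citet{wb}. The closest complete analyses of Bellman-error minimization are \citet[Lemma~3.2 and Theorem~4.1]{duan}, which uses Rademacher complexity, and \citet[Theorem~5]{xj}, which imports the Bernstein-type analysis of \citet{cj}. Both assume coverage of all candidate policies and, unlike us, estimate the Bellman operator from samples. For the objective studied here, the obvious shortcut is Hoeffding's inequality with a union bound. That still pays for a loss of range $T^2$ and gives $T^2n^{-1/4}$. Clipping makes the range irrelevant.

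\textbf{Offline Reinforcement Learning}.
It is well known that covering one optimal policy does not protect a learner without pessimism \citep{rash}, and our second counterexample is of this kind. Measuring coverage by a ratio of Bellman errors follows \citet{bcp}. Additive terms for leaving the data support appear in \citet{liu} and \citet{yw}.

\textbf{In-Context Learning and Reinforcement Learning}.
\citet{lbm} analyze supervised pretraining, and \citet{mo} study how Q-learning emerges in a Transformer's forward pass. We know of no proof of the QTPT bound other than the original.

\textbf{Lower Tails and Least Squares}.
Using only the lower tail of a nonnegative loss is the idea of the small-ball method \citep{mendelson}. The exponential-moment calculation that we reproduce is that of \citet{maurer}. For bandits we use the Gaussian averaging behind self-normalized bounds \citep{dkl,aps}. See \citet{tu} for least squares from many independent trajectories. What we add to these tools is the observation that lower-bounded history occupancy makes clipping free of cost.

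\section{Model Setting}

\subsection{Preliminaries}

We follow the setting of \citet{qtpt}. An environment $M$ runs for $T$ rounds. The context at round $t$ is $x_t=(s_1,a_1,r_1,\dots,s_t)$, and a policy maps contexts to action distributions. Write $\E_M^\pi$ for expectation under $\pi$ in $M$, and $d^\pi_{M,t}(x,a)$ for the probability that $(x_t,a_t)=(x,a)$. Let $J_M(\pi)=\E_M^\pi\sum_t r_t$, and let $\pi^*=\pi^*_M$ be optimal in $M$. For a prior $\Lambda$, put
\[
\Sub_\Lambda(\pi,\pi')=\E_{M\sim\Lambda}\big[J_M(\pi)-J_M(\pi')\big].
\]
The data are $n$ independent trajectories. The $i$th is obtained by drawing $M_i\sim\Ltr$ and running the behavior policy $\pi_\beta$. A pair $(x_t,a_t)$ is \emph{supported} in $M$ if $d^{\pi_\beta}_{M,t}(x_t,a_t)>0$.

\subsection{Algorithm}

For $Q=(Q_1,\dots,Q_T)$, let $v_t(x)=\max_aQ_t(x,a)$ and $v_{T+1}=0$. Let $\pi_Q$ be the greedy policy, with a fixed rule for ties. The Bellman residual in $M$ and the loss of a trajectory are
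\[
e_t=Q_t(x_t,a_t)-\E_M\big[r_t+v_{t+1}(x_{t+1})\mid x_t,a_t\big],
\qquad
\ell_{M,Q}=\frac1T\sum_{t=1}^Te_t^2 .
\]
Note that $\ell_{M,Q}$ is a function of the last pair $(x_T,a_T)$. Let $\cL_M(Q)=\E_M^{\pi_\beta}\ell_{M,Q}$, and let $\cL_n(Q)$ be the average of $\ell_{M_i,Q}$ over the data.

The idealized QTPT output $\tilde Q_n$ minimizes $\cL_n$ over the Transformer class $\cQ$. The ideal solution $\hat Q_n^*$ minimizes it over a reference class. We take $\cQ$ to be finite, since the bound in question contains $\log|\cQ|$. As usual, its members take values in $[-T,T]$.

\subsection{Analysis Framework}

The gap of the learned policy splits as
\begin{equation}\label{eq:split}
\Sub_\Lambda(\pi^*,\pi_{\tilde Q_n})
=\underbrace{\Sub_\Lambda(\pi^*,\pi_{\hat Q_n^*})}_{\text{sample bias}}
+\underbrace{\Sub_\Lambda(\pi_{\hat Q_n^*},\pi_{\tilde Q_n})}_{\text{model bias}} .
\end{equation}
\citet{qtpt} describe $\etf\ge0$ in words, as the floor caused by minimizing over $\cQ$ instead of the reference class. For MDPs we take this to mean
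\begin{equation}\label{eq:etf}
\cL_n(\tilde Q_n)\le\cL_n(\hat Q_n^*)+\etf .
\end{equation}
Remark~\ref{rem:pop} recovers their bound when the floor refers to the population loss instead. Their bandit proof gives $\etf$ a different meaning, which we recall in Section~\ref{sec:mb}.

\section{Main Analysis and Results}

The assumptions stated by \citet{qtpt} are collected below and are in force throughout. We fix $\delta\in(0,1)$, and $\cO$ hides only absolute constants.

\begin{assumption}[Boundedness and Coverage]\label{ass}
We have $\mathrm d\Lte/\mathrm d\Ltr\le\cC$, and in every training environment:
\begin{enumerate}[label=(\alph*),nosep]
\item $|r_t|\le1$;
\item under $\pi^*$, every pair $(x_t,a_t)$ is almost surely supported;
\item under $\pi_\beta$, each $(x_t,a_t)$ is discrete, and its supported values have probability at least $1/L$;
\item the residuals of $\hat Q_n^*$ are at most $B$ in absolute value.
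\end{enumerate}
\end{assumption}

In particular $L\ge1$ and $\cC\ge1$, and the values of any two policies differ by at most $2T$.

\subsection{Bound of Sample Bias}

\citet[Proposition~3.2]{qtpt} bound the sample bias, with probability $1-\delta$, by
\[
S_n(\delta)=\cO\Big(\sqrt L\,T^2\Big[\Big(\frac{2\log(2T/\delta)}n\Big)^{1/4}+\frac{c(\cQ,n)}{\sqrt n}\Big]+\sqrt L\,TB\Big),
\]
where $c(\cQ,n)^2=\max\{(n\log|\cQ|)^{1/2},\log|\cQ|\}$. They leave open whether the factor $T^2$ can be improved. In fact the term containing it can be deleted.

\begin{proposition}[\textbf{Sample Bias}]\label{prop:sb}
For every dataset and $\Lambda\in\{\Ltr,\Lte\}$, we have $\Sub_\Lambda(\pi^*,\pi_{\hat Q_n^*})\le2TB$.
\end{proposition}

\subsection{Bound of Model Bias}\label{sec:mb}

We begin with the linear bandit, in the setting of \citet[Appendix~A.2.1]{qtpt}. There one parameter $w^*\in\mathbb R^d$ generates all $n$ trajectories, so both priors are concentrated on a single bandit. Actions come from given sets $\mathcal A_t$ in the unit ball, and $r_t=\langle a_t,w^*\rangle+\epsilon_t$ with independent, centered, $\sigma$-sub-Gaussian noise. Put
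\[
G_t=\sum_{i\le n}\sum_{u\le t}a^i_u(a^i_u)^\top,
\qquad
\hat w_t=G_t^{-1}\sum_{i\le n}\sum_{u\le t}a^i_ur^i_u .
\]
Let $\pi_{\mathrm{ls}}$ be greedy for $\hat w_{t-1}$ at round $t$. We set $\hat w_0=\hat w_1$, since $\hat w_0$ is otherwise undefined. Their proof identifies the Transformer with this policy up to an error $\etf$ in value:
\begin{equation}\label{eq:etfb}
J(\pi_{\mathrm{ls}})-J(\pi_{\tilde Q_n})\le\etf .
\end{equation}
We bound the whole gap, which is at least the model bias.

\begin{proposition}[\textbf{Stochastic Linear Bandit}]\label{prop:lb}
Let $\alpha>0$ and $n\ge12L\log(4L/\delta)$. With probability at least $1-\delta$, if $\lambda_{\min}(G_t)\ge\alpha nt$ for all $t$, then
\[
\Sub(\pi^*,\pi_{\tilde Q_n})\le\etf+12\sigma\sqrt T\sqrt{\frac{d+\log(2T/\delta)}{\alpha n}} .
\]
\end{proposition}

For MDPs, consider the following transfer condition, required for $\Lte$-almost every $M$:
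\begin{equation}\label{eq:T}
\E_M^\pi\,\ell_{M,\tilde Q_n}\le\kappa\,\cL_M(\tilde Q_n)
\qquad\text{for }\pi\in\{\pi_{\hat Q_n^*},\pi_{\tilde Q_n}\}.
\tag{$\mathrm T_\kappa$}
\end{equation}
The proof of Proposition~3.4 in \citet[Appendix~A.2.2]{qtpt} uses $(\mathrm T_1)$ without listing it as a hypothesis. Its quantity $\epsilon(\tilde Q)$ bounds the error under these two policies when values are compared, and is the error under $\pi_\beta$ when concentration is applied.

To say what holds without this condition, let $\rho$ be the probability, given the data, that $\pi_{\tilde Q_n}$ visits an unsupported pair in $M\sim\Lte$. If $\pi_\beta$ gives every action positive probability, then $\rho=0$. Put
\[
R_\kappa=2T\sqrt{\cC}\,\Bigg[\sqrt\kappa\,\big(B+\sqrt{\etf}\big)+\sqrt{\frac{2L\log(|\cQ|/\delta)}n}\Bigg].
\]

\begin{proposition}[\textbf{Finite-Horizon MDP}]\label{prop:mb}
Fix $\kappa>0$. Each of the following has probability at least $1-\delta$.
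\begin{enumerate}[label=(\roman*),nosep]
\item If \eqref{eq:T} holds, then $\Sub_{\Lte}(\pi_{\hat Q_n^*},\pi_{\tilde Q_n})\le R_\kappa$.
\item With no transfer condition, $\Sub_{\Lte}(\pi^*,\pi_{\tilde Q_n})\le R_L+2T\rho$.
\end{enumerate}
\end{proposition}

\subsection{Final Bound}

Write $\Delta=\Sub_{\Lte}(\pi^*,\pi_{\tilde Q_n})$. Proposition~3.5 of \citet{qtpt} asserts that, with probability at least $1-\delta$, for bandits and MDPs respectively,
\begin{align}
\Delta&\le\cC\Big[S_n(\delta/2)+\etf+\cO\Big(\sigma\sqrt T\sqrt{\tfrac{d\log T+\log(2/\delta)}{\alpha n}}\Big)\Big],\label{eq:B}\\
\Delta&\le\cC\Big[S_n(\delta/2)+2T\sqrt{\etf}+\cO\Big(T^2\Big[n^{-1/2}+\big(\tfrac{2\log(4T/\delta)}n\big)^{1/4}\Big]\Big)\Big].\label{eq:M}
\end{align}
It is stated under Assumption~\ref{ass} and the relevant model-bias proposition. This may mean assuming that proposition's conclusion, or only its hypotheses. Part (a) below covers the first reading, and parts (b)--(d) the second.

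\begin{theorem}[\textbf{Upper Bound of QTPT}]\label{thm:main}
Each conclusion below holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that, with probability at least $1-\delta$, the model bias under $\Ltr$ is at most the terms following $S_n(\delta/2)$ in \eqref{eq:B} or \eqref{eq:M}. Then that bound holds, even with $2TB$ in place of $S_n(\delta/2)$.
\item In the linear bandit with $T\ge2$, for every $n$, the Gram condition of Proposition~\ref{prop:lb} implies \eqref{eq:B}.
\item In an MDP, $(\mathrm T_1)$ implies $\Delta\le2TB+R_1$, and hence \eqref{eq:M}.
\item In every MDP, $\Delta\le R_L+2T\rho$. Hence \eqref{eq:M} holds after replacing $2T\sqrt{\etf}$ by $2T\sqrt{L\etf}$ and adding $2T\rho$. It holds unchanged if $\rho=0$ and $\etf\le B^2$.
\end{enumerate}
\end{theorem}

The restriction $T\ge2$ in (b) only keeps $d\log T$ from vanishing. For $T=1$ the same proof applies with $d$ in its place.

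\subsection{When the Printed Bound Fails}

\begin{proposition}[\textbf{Both Corrections Are Needed}]\label{prop:false}
Whatever its absolute constants, \eqref{eq:M} does not follow from Assumption~\ref{ass}. There are instances with $T=\cC=1$, $|\cQ|=2$, arbitrary $B>0$ and arbitrarily small $\etf$, in which $\Delta=1/2$ with probability tending to one as $n\to\infty$. One can arrange either
\begin{enumerate}[label=(\roman*),nosep]
\item uniformly random behavior, $\rho=0$ and $\Delta=\frac14\sqrt{L\etf}$; or
\item optimal behavior, $L=1$ and $\rho=1$.
\end{enumerate}
\end{proposition}

In both examples $\cQ$ contains a function uniformly within $\sqrt{\etf}$ of $Q^*$. Measuring the approximation floor in a stronger norm would therefore not rescue the inequality.

\section{Limitations}

Like the original theorem, ours concerns the exact minimizer of $\cL_n$, which involves the true Bellman operator. It does not cover gradient training on sampled targets. Learners that see only sampled transitions face stronger horizon lower bounds under concentrability \citep{xx}. The parameter $L$ is at least the number of supported trajectories, so it can be exponential in $T$. Because residuals are measured in each environment, $B$ includes the cost of not knowing the task. Finally, the bandit bound inherits the single parameter $w^*$ and the hypothesis \eqref{eq:etfb} from the original proof. Bandits with varying parameters fall under the MDP bounds.

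\section{Conclusion and Future Work}

Under lower-bounded history occupancy, the QTPT guarantee for MDPs follows from a telescoping sum and a lower tail for a clipped loss. The short proof also shows where coverage of the learned policy is needed. A natural next step is to find an equally short argument for sampled targets, with a coverage parameter that does not count histories.

\appendix

\section{Proofs}

\subsection{Proofs Related to the Sample Bias}

\begin{lemma}[Telescoping]\label{lem:tel}
For all $M$, $Q$ and $\pi$,
\[
J_M(\pi)-J_M(\pi_Q)\le\E_M^{\pi_Q}\sum_te_t-\E_M^\pi\sum_te_t .
\]
\end{lemma}

\begin{proof}
Insert $Q_t(x_t,a_t)\le v_t(x_t)$ into the definition of $e_t$ and sum over $t\ge h$. The terms $v_t$ telescope, giving
\begin{equation}\label{eq:tel}
\E_M^\pi\Big[\sum_{t\ge h}(r_t+e_t)\Bigm|x_h\Big]\le v_h(x_h),
\end{equation}
with equality for $\pi=\pi_Q$. Take $h=1$, average over $x_1$, and subtract.
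\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sb}]
Apply Lemma~\ref{lem:tel} with $Q=\hat Q_n^*$ and $\pi=\pi^*$, and use $|e_t|\le B$.
\end{proof}

\subsection{Proofs Related to the Model Bias}

\subsubsection{Proof of Proposition~\ref{prop:lb}}

\begin{proof}
Let $V_t=\E G_t$. We may assume that $V_t$ is invertible, since otherwise the Gram condition almost surely fails. We may also assume $\sigma>0$, since otherwise $\hat w_t=w^*$.

The pair $(x_T,a_T)$ has at most $L$ supported values. The number $N$ of times that one of them occurs in the data is binomial with mean $m\ge n/L$. Chernoff's bound, $\Pr(|N-m|>m/2)\le2e^{-m/12}$, shows that all these counts lie between $\frac12$ and $\frac32$ times their means on an event $\mathcal E$ of probability at least $1-\delta/2$. Each $G_t$ is a sum of fixed positive semidefinite matrices weighted by the counts. Hence, on $\mathcal E$,
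\[
\tfrac12V_t\preceq G_t\preceq\tfrac32V_t\qquad\text{for all }t.
\]

Put $\xi_t=\sum_{i\le n,\,u\le t}a_u^i\epsilon_u^i$ and $Y_t=V_t^{-1/2}\xi_t/\sigma$. Integrating out the noise variables one at a time, in reverse order, gives for each $z\in\mathbb R^d$
\[
\E\exp\Big(\langle z,Y_t\rangle-\tfrac12z^\top V_t^{-1/2}G_tV_t^{-1/2}z\Big)\le1,
\qquad\text{so}\qquad
\E\big[\mathbf 1_{\mathcal E}\,e^{\langle z,Y_t\rangle}\big]\le e^{3\|z\|^2/4}.
\]
Averaging over $z\sim N(0,I/2)$ yields $\E[\mathbf 1_{\mathcal E}\,e^{\|Y_t\|^2/4}]\le2^d$. Let $b=d+\log(2T/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the event $\mathcal E$ holds and $\|Y_t\|^2\le4b$ for all $t$. The Gram condition then gives
\[
\alpha nt\,\|\hat w_t-w^*\|^2\le\xi_t^\top G_t^{-1}\xi_t\le2\sigma^2\|Y_t\|^2\le8\sigma^2b .
\]
At round $t$, the policy $\pi_{\mathrm{ls}}$ loses at most $2\|\hat w_{t-1}-w^*\|$. Since $1+\sum_{t<T}t^{-1/2}\le2\sqrt T$, its total loss is at most $4\sqrt8\,\sigma\sqrt{Tb/(\alpha n)}$. Add \eqref{eq:etfb}.
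\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:mb}}

\begin{lemma}[Clipping]\label{lem:clip}
Fix $\kappa>0$ and let $u=\log(|\cQ|/\delta)/n$. With probability at least $1-\delta$, every $Q\in\cQ$ satisfies
\[
\E_{M\sim\Lte}\min\Big\{1,\sqrt{\kappa\cL_M(Q)}\Big\}\le\sqrt{\cC}\Big(\sqrt{\kappa\cL_n(Q)}+\sqrt{2Lu}\Big).
\]
\end{lemma}

\begin{proof}
Fix $Q$ and put $Z=\min\{1,\kappa\ell_{M,Q}/L\}$. In each environment,
\begin{equation}\label{eq:key}
\min\{1,\kappa\cL_M(Q)\}\le L\,\E_M^{\pi_\beta}Z .
\end{equation}
Indeed, if $Z=1$ at some supported $(x_T,a_T)$, the right side is at least $1$ by Assumption~\ref{ass}(c). Otherwise nothing is clipped, and the right side equals $\kappa\cL_M(Q)$.

Let $\mu$ be the mean of $Z$ under the data distribution and $\bar Z$ its sample mean. For $s\ge0$ we have $e^{-sZ}\le1-sZ+s^2Z/2$, so $\E e^{ns(\mu-\bar Z)}\le e^{ns^2\mu/2}$. If $\mu>0$, Markov's inequality with $s=\sqrt{2u/\mu}$ gives $\mu-\sqrt{2u\mu}\le\bar Z$, except with probability $e^{-nu}=\delta/|\cQ|$. This implies $\sqrt\mu\le\sqrt{\bar Z}+\sqrt{2u}$, which is also true if $\mu=0$.

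By Jensen's inequality, the density bound and \eqref{eq:key}, the left side of the lemma is at most $\sqrt{\cC L\mu}$. Now use $L\bar Z\le\kappa\cL_n(Q)$ and a union bound over $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mb}]
Let $Q=\tilde Q_n$. By \eqref{eq:etf} and Assumption~\ref{ass}(d), $\cL_n(Q)\le B^2+\etf$.

(i) By Cauchy--Schwarz, $|\E_M^\pi\sum_te_t|\le T(\E_M^\pi\ell_{M,Q})^{1/2}$. So Lemma~\ref{lem:tel}, condition \eqref{eq:T} and the trivial bound $2T$ give
\[
J_M(\pi_{\hat Q_n^*})-J_M(\pi_Q)\le2T\min\Big\{1,\sqrt{\kappa\cL_M(Q)}\Big\}.
\]
Average over $\Lte$ and apply Lemma~\ref{lem:clip}.

(ii) Let $\nu$ be the first round whose pair is unsupported, or $T+1$ if there is none. On supported pairs, $d^\pi_{M,t}\le1\le L\,d^{\pi_\beta}_{M,t}$. Hence Cauchy--Schwarz gives $|\E_M^\pi\sum_{t<\nu}e_t|\le T\sqrt{L\cL_M(Q)}$ for every $\pi$.

Under $\pi^*$ we have $\nu=T+1$. Under $\pi_Q$, the event $\{\nu=h\}$ is determined by $x_h$ for each $h\le T$. On that event, \eqref{eq:tel} bounds the conditional mean of $\sum_{t\ge h}e_t$ by $v_h(x_h)+T\le2T$. Lemma~\ref{lem:tel} and the trivial bound now give
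\[
J_M(\pi^*)-J_M(\pi_Q)\le2T\min\Big\{1,\sqrt{L\cL_M(Q)}\Big\}+2T\,{\Pr}_M^{\pi_Q}(\nu\le T).
\]
Average over $\Lte$ and apply Lemma~\ref{lem:clip} with $\kappa=L$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) The gap to $\pi^*$ is nonnegative in each environment, so $\Delta\le\cC\,\Sub_{\Ltr}(\pi^*,\pi_{\tilde Q_n})$. Apply \eqref{eq:split} and Proposition~\ref{prop:sb}.

(b) If $n\ge12L\log(4L/\delta)$, use Proposition~\ref{prop:lb} and $d+\log(2T/\delta)\le3(d\log T+\log(2/\delta))$. Otherwise $n<12L^2\log(4/\delta)$, so $\sqrt L\,(2\log(4T/\delta)/n)^{1/4}\ge6^{-1/4}$. Then \eqref{eq:B} follows from $\Delta\le2T$.

(c), (d) The explicit bounds follow from \eqref{eq:split} and Propositions~\ref{prop:sb} and~\ref{prop:mb}. It remains to compare them with \eqref{eq:M}. If $\log(1/\delta)>n$, then \eqref{eq:M} again follows from $\Delta\le2T$. Otherwise
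\[
\sqrt{\frac{\log(|\cQ|/\delta)}n}\le\frac{c(\cQ,n)}{\sqrt n}+\Big(\frac{\log(1/\delta)}n\Big)^{1/4},
\]
so $2TB+R_\kappa\le\cC[S_n(\delta/2)+2T\sqrt{\kappa\etf}]$ for $\kappa\le L$. Take $\kappa=1$ for (c) and $\kappa=L$ for (d). If $\etf\le B^2$, the term $2T\sqrt{L\etf}$ is absorbed by $S_n(\delta/2)$.
\end{proof}

\begin{remark}[Population floor]\label{rem:pop}
Suppose that $\etf$ instead denotes the least population loss $\E_{M\sim\Ltr}\cL_M$ over $\cQ$, or its excess over the least such loss in the reference class. In either case some fixed $Q^\circ\in\cQ$ has population loss at most $B^2+\etf$. Since $0\le\ell_{M,Q^\circ}\le9T^2$, Hoeffding's inequality gives, with probability at least $1-\delta/2$,
\[
\cL_n(\tilde Q_n)\le\cL_n(Q^\circ)\le B^2+\etf+9T^2\sqrt{\log(2/\delta)/(2n)} .
\]
Use this in the proof of Proposition~\ref{prop:mb}, with Lemma~\ref{lem:clip} at level $\delta/2$. It adds $6\sqrt{\cC\kappa}\,T^2(\log(2/\delta)/(2n))^{1/4}$ to $R_\kappa$, which $\cC S_n(\delta/2)$ absorbs for $\kappa\le L$. The assertions about \eqref{eq:M} in Theorem~\ref{thm:main} therefore hold under this reading too.
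\end{remark}

\subsection{Proofs Related to the Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take one environment with $T=1$, one state, $K$ actions and deterministic rewards $Q^*=(\frac12,0,\dots,0)$. The residual of $Q$ is $Q-Q^*$. Let $\cQ=\{Q^{\mathrm g},Q^{\mathrm b}\}$, as specified below. Let the reference class be $\cQ\cup\{Q^*\}$, with ties resolved in favor of $Q^*$. Then $\hat Q_n^*=Q^*$, so every $B>0$ is admissible. In both cases $Q^{\mathrm b}$ selects action $2$ and loses $\frac12$.

(i) Let $K\ge100$ and let $\pi_\beta$ be uniform, so that $L=K$ and $\rho=0$. Put
\[
Q^{\mathrm g}=Q^*+\tfrac2{\sqrt K}(1,\dots,1),\qquad Q^{\mathrm b}=(\tfrac12,1,0,\dots,0),\qquad\etf=4/K .
\]
Then $\cL_n(Q^{\mathrm g})=\etf$, while $\cL_n(Q^{\mathrm b})$ is the empirical frequency of action $2$, which tends to $1/K$. So $\tilde Q_n=Q^{\mathrm b}$ with probability tending to one.

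(ii) Let $K=2$ and let $\pi_\beta$ always play action $1$, so that $L=1$. For $0<\eta<\frac18$, put
\[
Q^{\mathrm g}=(\tfrac12+2\eta,0),\qquad Q^{\mathrm b}=(\tfrac12+\eta,1),\qquad\etf=4\eta^2 .
\]
The two losses are $4\eta^2$ and $\eta^2$, so $\tilde Q_n=Q^{\mathrm b}$ for every $n$, and $\rho=1$.

In both cases Assumption~\ref{ass} and \eqref{eq:etf} hold. As $n\to\infty$ and $B\to0$, the right side of \eqref{eq:M} tends to $2\sqrt{\etf}<\frac12$.
\end{proof}

Example (i) is also a noiseless linear bandit whose actions are the standard basis vectors. Its Gram condition holds with $\alpha=1/(2K)$, with probability tending to one. So \eqref{eq:B} would fail as well if its $\etf$ were read as the Bellman floor \eqref{eq:etf} instead of the value error \eqref{eq:etfb}.

\end{document}
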